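# Step Sizes That Determine the Splitting of a Quasi-Variational Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be an $\alpha$-inverse-strongly-monotone mapping and $M$ a single-valued maximal monotone mapping in a Hilbert space. We prove that the mappings $J_{M,\lambda}(I-\lambda A)$, with $\lambda$ in a given finite set, always determine $A$ and $M$ up to a constant if and only if the set contains two distinct step sizes with sum at most $2\alpha$. For such step sizes we give a recovery formula and, when $M$ is Lipschitz continuous, a Hölder estimate with the optimal exponent $1/3$.

**Keywords** variational inclusion; inverse strongly monotone; maximal monotone; forward-backward mapping; determination theorem.

**MR(2020) Subject Classification** 47H05; 47H09; 47J22

## 1. Introduction

In what follows, $H\ne\{0\}$ is a real Hilbert space, $I$ is its identity mapping, and $\alpha>0$ is fixed. Given an $\alpha$-inverse-strongly-monotone mapping $A:H\to H$ and a maximal monotone mapping $M:H\to2^H$, the quasi-variational inclusion problem asks for $x\in H$ with

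$$0\in Ax+Mx. \tag{1.1}$$

When $M$ is a subdifferential, this is a mixed variational inequality. If in addition $A$ is a gradient, it is the problem of minimizing a sum of two convex functions.

Takahashi and Toyoda [1] and Iiduka and Takahashi [2] approximated solutions of a variational inequality that are also fixed by a nonexpansive mapping $S$. In 2008, Zhang, Lee and Chan [3] did the same for (1.1), using the forward-backward mapping

$$T_\lambda=J_{M,\lambda}(I-\lambda A),\qquad J_{M,\lambda}=(I+\lambda M)^{-1}, \tag{1.2}$$

with one step size $\lambda$. In 2010, Rao [4] introduced a contraction $f$ and let the step size vary in $(0,2\alpha]$:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)ST_{\lambda_n}x_n,\qquad n\ge0. \tag{1.3}$$

That analysis compares the resolvents at two step sizes [4, Lemma 3.1] and uses the fact that all the $T_\lambda$ have the same fixed points [4, Lemma 2.13]. Later work on variable step sizes, such as [5–7], is likewise concerned with convergence.

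The passage from one step size to several suggests a different question. The iteration (1.3) sees $A$ and $M$ only through the mappings $T_{\lambda_n}$, and these do not change if $(A,M)$ is replaced by $(A-c,M+c)$ with $c\in H$. *Which sets of step sizes determine $A$ and $M$ up to this constant?*

For a single operator there are well-known determination theorems. One resolvent determines a maximal monotone mapping (Minty [8]). Boulmezaoud, Cieutat and Daniilidis [9] showed that a $C^2$ convex function which is bounded below is determined, up to a constant, by the norm of its gradient. Pérez-Aros, Salas and Vilches [10] removed the smoothness, Vilches [11] obtained a version for proximal mappings, and Daniilidis and Drusvyatskiy [12] proved a stability estimate. These are the closest results we know. Each recovers one object, whereas in (1.2) two unknown nonlinear factors have to be separated. We know of no earlier result on that problem.

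In this paper we answer the question for all finite sets of step sizes, when $M$ is single-valued.

1. Two step sizes $\lambda\ne\mu$ with $\lambda+\mu\le2\alpha$ determine $A$ and $M$ up to the constant, by an explicit formula (Theorem 3.2). The mapping $M$ need not be continuous or everywhere defined, and (1.1) need not have a solution.
2. For such step sizes and Lipschitz continuous $M$, a uniform error $\varepsilon$ in $T_\lambda$ and $T_\mu$ changes the increments of $A$ by $O(\varepsilon^{1/3})$ on bounded sets. The exponent is optimal already in $\mathbb R^2$ (Theorem 3.3).
3. A finite set containing no such pair, however many elements it has, fails to determine $A$ and $M$ in every space of sufficiently large dimension (Theorem 3.5).

The restriction to single-valued $M$ cannot be dropped; see Remark (2). From [9–12] we borrow the idea of comparing two candidates along a descent trajectory. Here the trajectory alternates $T_\mu$ with the inverse of $T_\lambda$.

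## 2. Preliminaries

**Definition 2.1** *(1) $A:H\to H$ is $\alpha$-inverse-strongly-monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$.*

*(2) $M:H\to2^H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is maximal monotone if it also has no proper monotone extension. We call $M$ single-valued if every $Mx$ has at most one element.*

**Definition 2.2** *(1) A splitting is a pair $(A,M)$ in which $A$ is $\alpha$-inverse-strongly-monotone and $M$ is maximal monotone. Two splittings $(A,M)$ and $(B,N)$ are equivalent if $B=A-c$ and $N=M+c$ for some $c\in H$. We always write*

$$T_\nu=J_{M,\nu}(I-\nu A),\qquad U_\nu=J_{N,\nu}(I-\nu B).$$

*(2) A set $\Lambda\subset(0,\infty)$ is determining in $H$ if any two splittings with $T_\nu=U_\nu$ for all $\nu\in\Lambda$, and with at least one of $M,N$ single-valued, are equivalent.*

The following facts are standard [8, 13].

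**Proposition 2.3** *(1) If $M$ is maximal monotone and $\nu>0$, then $J_{M,\nu}$ is a mapping defined on all of $H$, and $y=J_{M,\nu}z$ if and only if $(z-y)/\nu\in My$. Every continuous monotone mapping $H\to H$ is maximal monotone.*

*(2) $A$ is $\alpha$-inverse-strongly-monotone if and only if $A-\frac1{2\alpha}I$ is $\frac1{2\alpha}$-Lipschitz. Hence such a mapping, and the difference of two such mappings, is $\frac1\alpha$-Lipschitz. Moreover, $I-\nu A$ is nonexpansive for $0<\nu\le2\alpha$ and bijective for $0<\nu<\alpha$.*

The next lemma turns a conserved quantity into a second splitting.

**Lemma 2.4** *Let $M=\rho I$ with $\rho>0$, and let $A-\frac1{2\alpha}I$ have Lipschitz constant less than $\frac1{2\alpha}$. Suppose that $g_0,g_1:H\to\mathbb R$ are Lipschitz continuous, that $g_0$ is not constant, and that*

$$g_0=g_1\circ T_\nu\qquad\text{for all }\nu\in\Lambda. \tag{2.1}$$

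*For $w\in H\setminus\{0\}$ of small enough norm, put $Bx=Ax-g_0(x)w$ and $Nx=\rho x+g_1(x)w$. Then $(A,M)$ and $(B,N)$ are inequivalent splittings, all four mappings are Lipschitz continuous and strongly monotone, and $T_\nu=U_\nu$ for all $\nu\in\Lambda$. If $\Lambda$ meets $(0,2\alpha]$, then also $A+M\ne B+N$.*

**Proof** For small $w$, the Lipschitz constant of $B-\frac1{2\alpha}I$ is less than $\frac1{2\alpha}$, and that of $N-\rho I$ is less than $\rho$. So all four mappings are Lipschitz continuous and strongly monotone, and both pairs are splittings by Proposition 2.3. They are inequivalent because $g_0$ is not constant. If $\nu\in\Lambda$ and $y=T_\nu x$, then

$$y+\nu Ny=x-\nu Ax+\nu g_0(x)w=x-\nu Bx,$$

so $y=U_\nu x$.

Finally, suppose that $A+M=B+N$ and $\nu\in\Lambda\cap(0,2\alpha]$. Then $g_0=g_1$, so $g_0$ is invariant under the strict contraction $T_\nu=(1+\nu\rho)^{-1}(I-\nu A)$. Being continuous, $g_0$ is then constant, a contradiction. □

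## 3. Main results

Until the end of Theorem 3.3 we assume

$$0<\lambda<\mu,\qquad \lambda+\mu\le2\alpha,\qquad\text{and put }\gamma=\sqrt{\mu^2-\lambda^2}. \tag{3.1}$$

In particular, $\lambda<\alpha$ and $\gamma<2\alpha$. When a construction is applied to two points $x$ and $\tilde x$, the symbol $\Delta$ denotes the difference of the results. For example, $\Delta Ax=Ax-A\tilde x$.

We begin with an inequality linking the two step sizes.

**Lemma 3.1** *Let $(A,M)$ be a splitting and assume (3.1). For $x\in H$, put $v=T_\mu x$ and $m=(x-v)/\mu-Ax$. Then $m\in Mv$, and for any two points $x,\tilde x$,*

$$\|\Delta v+\lambda\Delta m\|^2+\gamma^2\|\Delta m\|^2\le\|\Delta x-\lambda\Delta Ax\|^2 .$$

**Proof** Proposition 2.3(1) gives $m\in Mv$. Hence $\langle\Delta v,\Delta m\rangle\ge0$, and the left side is at most

$$\|\Delta v+\mu\Delta m\|^2=\|\Delta x-\mu\Delta Ax\|^2 .$$

It remains to note that

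$$\|\Delta x-\lambda\Delta Ax\|^2-\|\Delta x-\mu\Delta Ax\|^2=(\mu-\lambda)\big(2\langle\Delta x,\Delta Ax\rangle-(\lambda+\mu)\|\Delta Ax\|^2\big)\ge0.\qquad\square$$

Since $I-\lambda A$ is bijective, each $x\in H$ generates sequences by $u_0=x$ and

$$v_n=T_\mu u_n,\qquad m_n=\frac{u_n-v_n}{\mu}-Au_n,\qquad u_{n+1}=(I-\lambda A)^{-1}(v_n+\lambda m_n). \tag{3.2}$$

As $m_n\in Mv_n$, we have

$$T_\lambda u_{n+1}=v_n,\qquad m_n=\frac{u_{n+1}-v_n}{\lambda}-Au_{n+1}. \tag{3.3}$$

By Lemma 3.1, the quantity $\|\Delta u_n-\lambda\Delta Au_n\|^2$ decreases by at least $\gamma^2\|\Delta m_n\|^2$ at step $n$. Its initial value is at most $\|x-\tilde x\|^2$. Therefore

$$\gamma^2\sum_{n=0}^\infty\|\Delta m_n\|^2\le\|x-\tilde x\|^2. \tag{3.4}$$

**Theorem 3.2** *Let $(A,M)$ be a splitting with $M$ single-valued, and assume (3.1). Then $T_\lambda$ is a bijection of $H$ onto the domain of $M$. For $x\in H$, put $u_n=(T_\lambda^{-1}T_\mu)^nx$ and*

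$$G_n(x)=\sum_{j=0}^{n}\frac{u_j-T_\mu u_j}{\mu}-\sum_{j=1}^{n}\frac{u_j-T_\lambda u_j}{\lambda}.$$

*Then $G_n(x)-G_n(0)$ converges strongly to $Ax-A0$. More precisely,*

$$\sum_{n=0}^\infty\|G_n(x)-G_n(0)-(Ax-A0)\|^2\le\frac{\|x\|^2}{\mu^2-\lambda^2}.$$

*The mapping $M$ is then given by $M(T_\lambda x)=(x-T_\lambda x)/\lambda-Ax$.*

**Proof** As $M$ is single-valued, $J_{M,\lambda}$ is a bijection of $H$ onto the domain of $M$, and hence so is $T_\lambda$. By (3.3), $\{u_n\}$ is the sequence defined in (3.2). The $j$-th term of the first sum is $Au_j+m_j$, and the $j$-th term of the second is $Au_j+m_{j-1}$. Thus $G_n(x)=Ax+m_n$, and the estimate is (3.4) with $\tilde x=0$. The last formula follows from Proposition 2.3(1). □

Next we allow errors in the data. In this theorem $M$ and $N$ may be multi-valued.

**Theorem 3.3** *Assume (3.1). Let $(A,M)$ and $(B,N)$ be splittings and let $\varepsilon\ge0$. Suppose that $\|T_\nu x-U_\nu x\|\le\varepsilon$ for all $x\in H$ and $\nu\in\{\lambda,\mu\}$, and that*

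$$\omega=\sup\{\|m-\tilde m\|:\ m\in Ny,\ \tilde m\in N\tilde y,\ \|y-\tilde y\|\le2\varepsilon\}<\infty .$$

*Put $\eta=\omega+2\varepsilon/\lambda$ and $D=A-B$.*

*(1) For all $x,\tilde x\in H$,*

$$\|Dx-D\tilde x\|\le8\left(\frac{\eta\,\|x-\tilde x\|^2}{\mu^2-\lambda^2}\right)^{1/3}. \tag{3.5}$$

*(2) If $N$ is single-valued and $L$-Lipschitz, then $\eta\le2(L+1/\lambda)\varepsilon$. The resulting order $\varepsilon^{1/3}$ is best possible as $\varepsilon\to0$, already for $H=\mathbb R^2$, $L=1/\alpha$ and $\|x-\tilde x\|=1$.*

**Proof** (1) Put $R=\|x-\tilde x\|$. We claim that, for every integer $K\ge1$,

$$\|Dx-D\tilde x\|\le2K\eta+\frac{4R}{\gamma\sqrt K}. \tag{3.6}$$

Since $\|Dx-D\tilde x\|\le R/\alpha\le R/\lambda$, we may assume that $2K\lambda\eta\le R$.

Form the sequences (3.2) for $(A,M)$, starting from $x$ and from $\tilde x$. Along each of them, put

$$v_n'=U_\mu u_n,\qquad m_n'=\frac{u_n-v_n'}{\mu}-Bu_n\in Nv_n',$$

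$$v_n''=U_\lambda u_{n+1},\qquad m_n''=\frac{u_{n+1}-v_n''}{\lambda}-Bu_{n+1}\in Nv_n''.$$

Both $v_n'$ and $v_n''$ lie within $\varepsilon$ of $v_n$, so $\|m_n'-m_n''\|\le\omega$. From (3.2) and (3.3),

$$Du_n=m_n'-m_n+\frac{v_n'-v_n}{\mu},\qquad Du_{n+1}=m_n''-m_n+\frac{v_n''-v_n}{\lambda}. \tag{3.7}$$

Consequently,

$$\|Du_{n+1}-Du_n\|\le\eta. \tag{3.8}$$

Now let $b_n=\|\Delta u_n-\lambda\Delta Bu_n\|$ and $c_n=\|\Delta v_n'+\lambda\Delta m_n'\|$. The point $u_{n+1}-\lambda Bu_{n+1}=v_n''+\lambda m_n''$ lies within $2\varepsilon+\lambda\omega=\lambda\eta$ of $v_n'+\lambda m_n'$. Together with Lemma 3.1 for $(B,N)$, this gives

$$b_0\le R,\qquad c_n^2+\gamma^2\|\Delta m_n'\|^2\le b_n^2,\qquad b_{n+1}\le c_n+2\lambda\eta .$$

For $n<K$ it follows that $c_n+2\lambda\eta\le R+2(n+1)\lambda\eta\le2R$, and hence $b_{n+1}^2\le c_n^2+8\lambda\eta R$. Summing, we get

$$\gamma^2\sum_{n<K}\|\Delta m_n'\|^2\le R^2+8K\lambda\eta R\le5R^2 .$$

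By this and (3.4), some $n<K$ satisfies

$$\|\Delta m_n'-\Delta m_n\|\le\frac{(1+\sqrt5)R}{\gamma\sqrt K}.$$

For that $n$, (3.7) yields $\|\Delta Du_n\|\le4R/(\gamma\sqrt K)+\eta$, while (3.8) yields $\|\Delta Du_0-\Delta Du_n\|\le2n\eta$. This proves (3.6).

If $\eta=0$, then (3.5) follows by letting $K\to\infty$. If $0<\eta\le R/\gamma$, take $K=\lceil(R/(\gamma\eta))^{2/3}\rceil$. Each term on the right of (3.6) is then at most $4\eta^{1/3}(R/\gamma)^{2/3}$. If $\eta>R/\gamma$, then

$$\|Dx-D\tilde x\|\le R/\alpha\le2R/\gamma\le2\eta^{1/3}(R/\gamma)^{2/3}.$$

(2) The bound on $\eta$ follows from $\omega\le2L\varepsilon$. For optimality, let $0<\delta\le1$ and let $\sigma$ be the projection of $\mathbb R$ onto $[-1,1]$. For $x=(x_1,x_2)\in\mathbb R^2$, define

$$Ax=Mx=\frac{(\delta^2x_1,\ x_2)}{2\alpha},\qquad Bx=\frac{(\delta^2x_1,\ x_2-\delta\sigma(x_1))}{2\alpha},\qquad Nx=\frac{(\delta^2x_1,\ x_2+\delta\sigma(x_1))}{2\alpha}.$$

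An increment $h=(h_1,h_2)$ of $x$ changes $\delta\sigma(x_1)$ by a number $q$ with $|q|\le\delta|h_1|$. Hence

$$2\alpha\langle\Delta Nx,h\rangle=\delta^2h_1^2+h_2^2+qh_2\ge0,$$

$$4\alpha\big(\langle\Delta Bx,h\rangle-\alpha\|\Delta Bx\|^2\big)=(2\delta^2-\delta^4)h_1^2+h_2^2-q^2\ge0 .$$

The same computations with $q=0$ apply to $M$ and $A$. So both pairs are splittings, and $N$ is $\frac1\alpha$-Lipschitz.

Let $\nu\in\{\lambda,\mu\}$ and $s=\nu/(2\alpha)<1$. Both $T_\nu x$ and $U_\nu x$ have first coordinate $tx_1$, where $t=(1-s\delta^2)/(1+s\delta^2)\in(0,1)$. Their second coordinates differ by

$$\frac{s\delta}{1+s}\,|\sigma(x_1)-\sigma(tx_1)|\le\frac\delta2(1-t)\le\delta^3 .$$

Thus we may take $\varepsilon=\delta^3$, whereas $\|D(1,0)-D(0,0)\|=\varepsilon^{1/3}/(2\alpha)$. □

We turn to sets that contain no pair satisfying (3.1). To apply Lemma 2.4, we shall construct two families of disjoint balls such that each $T_\nu$ maps the first family onto the second by similarities. The radii must be bounded below, so that bump functions on the balls are uniformly Lipschitz. The next lemma supplies the centers and radii.

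Let $k\ge2$ and $0<\lambda_1<\dots<\lambda_k$. Denote the standard basis of $\mathbb R^k$ by $e_1,\dots,e_k$, and put

$$\Omega=\Big\{a\in\mathbb C:\ \Big|a-\frac1{2\alpha}\Big|<\frac1{2\alpha},\ \operatorname{Im}a>0\Big\},\qquad Z_l=\Big\{n\in\mathbb Z^k:\ \sum_jn_j=l\Big\}\quad(l=0,1).$$

Note that $Z_1=Z_0+e_j$ for every $j$. Given $\rho\ge0$, write

$$t_j(a)=\frac{1-\lambda_ja}{1+\lambda_j\rho},\qquad t(a)^n=\prod_{j=1}^kt_j(a)^{n_j}\qquad(\operatorname{Im}a>0,\ n\in\mathbb Z^k).$$

**Lemma 3.4** *Suppose that $\lambda_1+\lambda_2>2\alpha$. Then there are $\rho>0$, $c>0$ and nonempty finite sets $P,Q\subset\Omega$ such that the points and numbers*

$$p_n=\big(t(a)^n\big)_{a\in P}\in\mathbb C^P,\qquad r_n=\Big(\sum_{b\in Q}|t(b)^n|^2\Big)^{1/2}$$

*satisfy, for $l\in\{0,1\}$ and all distinct $n,n'\in Z_l$,*

$$r_n\ge c,\qquad\|p_n-p_{n'}\|\ge2c\,(r_n+r_{n'}). \tag{3.9}$$

**Proof** Let $V=\{n\in\mathbb R^k:\sum_jn_j=0\}$, let $\Sigma$ be its unit sphere, and put

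$$\ell(a,n)=\sum_jn_j\log|t_j(a)|.$$

For $n\in\Sigma$, the function $\ell(\cdot,n)$ is harmonic in the upper half-plane, and it is unbounded near $1/\lambda_j$ whenever $n_j\ne0$. So it is not constant on any nonempty open subset of $\Omega$.

First take $\rho=0$. We claim that for each $n\in\Sigma$ there is $b\in\Omega$ with $\ell(b,n)>0$. If $n_j<0$ for some $j$ with $\lambda_j\ge\alpha$, then $1/\lambda_j\in\overline\Omega$ and $\ell(b,n)\to+\infty$ as $b\to1/\lambda_j$. Suppose there is no such $j$. Since $\lambda_j>\alpha$ for $j\ge2$, we then have $n_j\ge0$ for $j\ge2$, and so $n_1<0$ and $\lambda_1<\alpha$. As $b\to1/\alpha\in\overline\Omega$,

$$\ell(b,n)\to\sum_{j\ge2}n_j\log\frac{\lambda_j-\alpha}{\alpha-\lambda_1}>0,$$

because $\lambda_1+\lambda_j>2\alpha$. This proves the claim.

By compactness of $\Sigma$, there is a finite set $Q\subset\Omega$ such that

$$h(n):=\max_{b\in Q}\ell(b,n)>0\qquad\text{for all }n\in\Sigma .$$

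This remains true for small $\rho>0$. Fix such a $\rho$, and use it in $\ell$ and $h$ from now on. Then

$$1\le e^{h(n)}\le r_n\le|Q|^{1/2}e^{h(n)}\qquad(n\in Z_0). \tag{3.10}$$

Next let $n,v\in\Sigma$. The number $h(n)$ is a value of $\ell(\cdot,n)$ on $\Omega$. By the maximum principle, the open set $\{a\in\Omega:\ell(a,n)>h(n)\}$ is nonempty. It therefore contains a point $a$ with $\ell(a,v)\ne0$. For this $a$, the inequalities $\ell(a,n')>h(n')$ and $|\ell(a,v')|>\frac12|\ell(a,v)|$ hold for all $(n',v')$ near $(n,v)$. Compactness of $\Sigma\times\Sigma$ and positive homogeneity now give a finite set $P\subset\Omega$ and $c_0>0$ with the following property: for all $n,v\in V$, some $a\in P$ satisfies

$$\ell(a,n)\ge h(n),\qquad|\ell(a,v)|\ge c_0\|v\| .$$

Let $n,n'\in Z_0$ be distinct, and apply this with $v=n'-n$. Since $\|v\|\ge1$,

$$\|p_n-p_{n'}\|\ge e^{\ell(a,n)}\,|1-e^{\ell(a,v)}|\ge(1-e^{-c_0})\,e^{h(n)} .$$

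By symmetry the same bound holds with $h(n')$. With (3.10), this proves (3.9) for $l=0$ and small $c$.

Finally, $p_{n+e_1}$ is the image of $p_n$ under a fixed invertible diagonal matrix, and $r_{n+e_1}/r_n$ lies between two positive constants. So (3.9) also holds for $l=1$ after decreasing $c$. □

We can now prove the main result.

**Theorem 3.5** *Let $\Lambda\subset(0,\infty)$ be a nonempty finite set.*

*(1) If $\Lambda$ contains two distinct elements with sum at most $2\alpha$, then $\Lambda$ is determining in every real Hilbert space.*

*(2) Otherwise there is an integer $d$ such that $\Lambda$ is not determining in any $H$ with $\dim H\ge d$. One can take $d=1$ if $\Lambda$ has at most two elements. The two inequivalent splittings can be chosen to consist of Lipschitz continuous, strongly monotone mappings $H\to H$, and to satisfy $A+M\ne B+N$ if $\Lambda$ meets $(0,2\alpha]$.*

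**Proof** (1) Let $\lambda,\mu\in\Lambda$ satisfy (3.1), and let $T_\nu=U_\nu$ for $\nu\in\Lambda$. By symmetry, assume that $N$ is single-valued. Theorem 3.3 applies with $\varepsilon=\omega=0$ and gives $B=A-c$ for some $c\in H$. Since $I-\lambda A$ is onto, $J_{N,\lambda}(z+\lambda c)=J_{M,\lambda}z$ for all $z\in H$. By Proposition 2.3(1), $N=M+c$.

(2) It suffices to find $A,\rho,g_0,g_1$ as in Lemma 2.4.

Suppose first that $\Lambda=\{\lambda,\mu\}$ with $\lambda\ne\mu$ and $\lambda+\mu>2\alpha$. For small $\rho>0$, the number

$$a=\frac{2+(\lambda+\mu)\rho}{\lambda+\mu+2\lambda\mu\rho}$$

lies in $(0,1/\alpha)$. With $A=aI$ and $M=\rho I$, we have $T_\lambda=-T_\mu=tI$ for some $t\ne0$. Take $g_1(x)=\|x\|$ and $g_0(x)=|t|\,\|x\|$. This also covers a singleton $\{\lambda\}$, which is contained in $\{\lambda,\lambda+2\alpha\}$.

Now let $\Lambda=\{\lambda_1<\dots<\lambda_k\}$ with $\lambda_1+\lambda_2>2\alpha$, and use the objects of Lemma 3.4. We work in $H=\mathbb C^P$ with the real inner product $\langle x,y\rangle=\operatorname{Re}\sum_ax_a\overline{y_a}$, so that $d=2|P|$. In a larger space, set $A=\frac1{2\alpha}I$ on the orthogonal complement and let $g_0,g_1$ depend only on the component in $\mathbb C^P$.

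*Step 1: the similarity factors.* For $n\in Z_0$, the weights $\pi_b=|t(b)^n|^2/r_n^2$, $b\in Q$, have sum one. Define $z_n\in\mathbb C$ by

$$\operatorname{Re}z_n=\sum_b\pi_b\operatorname{Re}b,\qquad|z_n|^2=\sum_b\pi_b|b|^2,\qquad\operatorname{Im}z_n>0 .$$

This is possible by Jensen's inequality, which also gives $\operatorname{Im}z_n\ge\min_{b\in Q}\operatorname{Im}b$. For every real $\nu$,

$$|1-\nu z_n|^2=\sum_b\pi_b|1-\nu b|^2 .$$

Taking $\nu=\lambda_j$, we obtain

$$|t_j(z_n)|\,r_n=r_{n+e_j}\qquad(j=1,\dots,k). \tag{3.11}$$

Taking $\nu=2\alpha$, we obtain $|1-2\alpha z_n|\le\max_{b\in Q}|1-2\alpha b|<1$. Hence, for some $\delta>0$, all the $z_n$ and all the points of $P$ lie in the convex set

$$\Omega_\delta=\Big\{z:\ \Big|z-\frac1{2\alpha}\Big|\le\frac1{2\alpha}-2\delta,\ \operatorname{Im}z\ge2\delta\Big\}.$$

*Step 2: the mapping $A$.* Choose $s_0\in(0,c)$ and a smooth function $\chi:[0,\infty)\to[0,1]$ with

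$$\chi=1\text{ on }[0,s_0],\qquad\chi=0\text{ on }[c,\infty),\qquad|s\chi'(s)|\le\alpha\delta .$$

The usual cutoff varying slowly in $\log s$ has these properties. Let $W$ be the diagonal matrix with entries $a\in P$, and define $M=\rho I$ and

$$Ax=Wx+\sum_{n\in Z_0}\chi\Big(\frac{\|x-p_n\|}{r_n}\Big)(z_nI-W)(x-p_n).$$

By (3.9), the supports of the summands are at mutual distance at least $2c^2$. Thus $A$ is smooth, and at most one summand is active near any point.

Since $\|z_nI-W\|\le1/\alpha$, the derivative of $A$ at any point has the form

$$(1-\theta)W+\theta z_nI+E,\qquad0\le\theta\le1,$$

where $E$ is real-linear and $\|E\|\le\delta$. The diagonal matrix $(1-\theta)W+\theta z_nI$ has its entries in $\Omega_\delta$. Integrating along segments, we find that $A-\frac1{2\alpha}I$ is $(\frac1{2\alpha}-\delta)$-Lipschitz and that

$$\langle Ax-A\tilde x,\ i(x-\tilde x)\rangle\ge\delta\|x-\tilde x\|^2 .$$

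Because $\langle x-\tilde x,i(x-\tilde x)\rangle=0$, the last inequality shows that $I-\nu A$ is injective for every $\nu>0$. So $T_\nu$ is injective as well.

*Step 3: the functions $g_0$ and $g_1$.* For $n\in Z_0\cup Z_1$, let $C_n$ be the closed ball with center $p_n$ and radius $s_0r_n$. If $n\in Z_0$ and $x\in C_n$, then $Ax=Wp_n+z_n(x-p_n)$, and so

$$T_{\lambda_j}x=p_{n+e_j}+t_j(z_n)(x-p_n).$$

By (3.11), $T_{\lambda_j}$ is a similarity of $C_n$ onto $C_{n+e_j}$. Hence it maps $\bigcup_{n\in Z_0}C_n$ onto $\bigcup_{n\in Z_1}C_n$. Being injective, it maps the complement of the first union into the complement of the second.

Put

$$g_l(x)=\sum_{n\in Z_l}\max\Big\{0,\ s_0-\frac{\|x-p_n\|}{r_n}\Big\}\qquad(l=0,1).$$

By (3.9), the terms of each sum have disjoint supports and are $\frac1c$-Lipschitz. Each sum is therefore the supremum of its terms and is $\frac1c$-Lipschitz. The function $g_0$ is not constant, and the preceding paragraph gives $g_0=g_1\circ T_{\lambda_j}$ for every $j$. Lemma 2.4 completes the proof. □

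For the iteration (1.3), the theorem reads as follows.

**Corollary 3.6** *Let $\{\lambda_n\}\subset(0,2\alpha]$ and $\{\alpha_n\}\subset[0,1)$.*

*(1) Fix $f$ and an injective $S$, and let $j,j'$ be indices with $\lambda_j\ne\lambda_{j'}$ and $\lambda_j+\lambda_{j'}\le2\alpha$. Suppose that two splittings, with at least one of $M,N$ single-valued, give the same update mappings $H\to H$ in (1.3) at $n=j$ and $n=j'$. Then they are equivalent, and they give the same update mapping at every $n$.*

*(2) Suppose that $\{\lambda_n\}$ takes finitely many values, and that any two distinct values have sum greater than $2\alpha$. Then every $H$ of sufficiently large dimension carries two splittings, with $M,N$ single-valued and $A+M\ne B+N$, for which (1.3) produces the same sequence for all $S$, $f$ and $x_0$.*

**Proof** In (1), the update mapping at step $n$ determines $ST_{\lambda_n}$ because $\alpha_n<1$. It therefore determines $T_{\lambda_n}$. Both assertions now follow from Theorem 3.5. □

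For convex minimization, write $\operatorname{prox}_{\nu\phi}=J_{\partial\phi,\nu}$.

**Corollary 3.7** *Let $g,\tilde g:H\to\mathbb R$ be convex with $\frac1\alpha$-Lipschitz gradients. Let $\phi,\tilde\phi:H\to\mathbb R$ be continuous and convex, with $\phi$ Gâteaux differentiable. Suppose that*

$$\operatorname{prox}_{\nu\phi}(I-\nu\nabla g)=\operatorname{prox}_{\nu\tilde\phi}(I-\nu\nabla\tilde g)$$

*for two distinct positive values $\nu=\lambda,\mu$. If $\lambda+\mu\le2\alpha$, then $g-\tilde g$ and $\tilde\phi-\phi$ are affine with the same linear part. If $\lambda+\mu>2\alpha$, this conclusion can fail already for $H=\mathbb R$.*

**Proof** By the Baillon–Haddad theorem [13], $\nabla g$ and $\nabla\tilde g$ are $\alpha$-inverse-strongly-monotone. The subdifferentials $\partial\phi$ and $\partial\tilde\phi$ are maximal monotone, and $\partial\phi$ is single-valued. Apply Theorem 3.5(1), and recall that continuous convex functions with the same subdifferential differ by a constant.

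For the last assertion, apply Theorem 3.5(2) with $d=1$. Every continuous nondecreasing function on $\mathbb R$ is the derivative of a convex function. □

**Remark** (1) The threshold is the usual step-size range for a transformed problem. The mapping $\hat A=A(I-\lambda A)^{-1}$ is $(\alpha-\lambda)$-inverse-strongly-monotone. The points $u_n-\lambda Au_n$ from (3.2) form the forward-backward iteration, with step size $\mu-\lambda$, for $\hat A$ and the Yosida approximation $(I-J_{M,\lambda})/\lambda$. The condition $\mu-\lambda\le2(\alpha-\lambda)$ is exactly $\lambda+\mu\le2\alpha$, and (3.4) is the familiar summability estimate for that iteration.

(2) If multi-valued $M$ are admitted, even all the step sizes $\nu\ge a$, for a given $a>0$, do not suffice. Take $M=N=\partial\|\cdot\|$, so that $J_{M,\nu}z=0$ for $\|z\|\le\nu$. Let $r=\frac12\min\{a,\alpha\}$ and $\|w\|=\frac1{2\alpha}$, and put

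$$Ax=\frac{x}{2\alpha},\qquad Bx=Ax-\max\{0,r-\|x\|\}\,w .$$

For $\|x\|\ge r$ we have $Ax=Bx$. For $\|x\|\le r$ and $\nu\ge a$, both $x-\nu Ax$ and $x-\nu Bx$ have norm at most $r+\nu r/\alpha\le\nu$. Hence $T_\nu=U_\nu$ for all $\nu\ge a$, although the splittings are inequivalent.

(3) Theorem 3.5(1) extends at once to infinite sets containing a pair as in (3.1). We have not classified the other infinite sets. For three or more step sizes, we have not found the least $d$ in Theorem 3.5(2), nor decided whether the counterexamples can be made of gradients.
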